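# A Short Proof of the Pareto Frontier Characterization for Partially Informed Nodes with I.I.D. Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berri, Lasaulce, and Radjef characterized the best long-term performance of two neighboring nodes of an ad hoc network which partially observe an i.i.d. channel state and each other's actions. Their proof relies on an implementability theorem from information theory. We give a short, self-contained proof, for finite alphabets and arbitrary utilities, which uses only a polygon in the utility plane. When the nodes share a lottery, the proof covers arbitrary stage weights. Without a lottery, it covers the Cesàro mean and every discount factor $\delta\ge 1/2$. An example shows that without a lottery the characterization can fail for every $\delta<1/2$.

**Keywords:** Packet forwarding, Power control, Repeated games, Partial information, Pareto frontier.

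## 1 Introduction

A node of a wireless ad hoc network spends energy when it relays packets, and it depends on its neighbors to relay its own. The forwarder's dilemma [2] is the basic model of this conflict. Berri, Lasaulce, and Radjef [1] extended it to fluctuating links, several power levels, and partial observations. Their central result [1, Prop. 1] describes the Pareto frontier of the long-term utility region: it is obtained by maximizing a weighted utility over one-stage distributions of a prescribed product form.

The proof in [1], like the argument in [4], passes through a larger problem. It first identifies all the joint distributions of state and actions that can be implemented on average, by quoting a coding theorem of Larrousse, Lasaulce, and Wigger [3]. It then obtains convexity by time-sharing between arbitrary strategies. Zhang et al. [5] use the same coding theorem, together with the support lemma to bound the alphabet of an auxiliary variable. This route has two drawbacks. The substance of the proof lies in the quoted theorem, and the time-sharing argument is valid for time averages but not for every discount factor. The contributions of the present paper are the following.

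▶ We prove the characterization directly. All achievable utility pairs lie in a polygon, and every Pareto edge of this polygon is reached by switching between two deterministic rules. No implementability theorem, cardinality bound, or convexity of the achievable region is needed. The only external tool is the separation of two convex sets in the plane.

▶ We determine when the characterization is valid. It holds for all stage weights if a common lottery is available. Without one, it holds for the Cesàro mean, and it holds for all discounted games with factor $\delta$ if and only if $\delta\ge1/2$.

The ingredients have earlier sources. Viewing a randomized policy as a mixture of deterministic ones is standard in team theory (see, e.g., [7]). The closest work is that of Neely [6], who uses the convex hull of the performance vectors of deterministic rules to solve time-average problems with shared randomness. The first step of our proof is this same idea. That deterministic rules attain the corner points is also noted in [5]. Replacing a lottery by a deterministic schedule under discounting goes back to Sorin [8] and to Fudenberg and Maskin [9]. Only the two-point case of that construction is needed here, and we prove it.

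Sec. 2 and Sec. 3 recall the model. Sec. 4 states the characterization, Sec. 5 examines its assumptions on an example, and Sec. 6 concludes. The proofs are in the appendices.

## 2 System model

Two nodes $i\in\{1,2\}$ choose actions $a_i\in\mathcal A_i$. The network state $a_0\in\mathcal A_0$ has distribution $\rho$. Node $i$ observes a signal $s_i\in\mathcal S_i$, and the two signals have conditional distribution $\daleth(s_1,s_2|a_0)$. All these sets are finite. The instantaneous utilities form a pair $u=(u_1,u_2)$ of real functions of $(a_0,a_1,a_2)$.

In the packet forwarding problem of [1],
$$
u_i(a_0,a_1,a_2)=\varphi\!\left(\frac{p_ih_i\,p'_{-i}h'_{-i}}{\sigma^2}\right)-\alpha(p_i+p_i'), \tag{1}
$$
where:

- $a_0=(h_1,h_1',h_2,h_2')$ collects the channel gains, and $-i$ denotes the other node;
- $a_i=(p_i,p_i')\in\mathcal P^2$ gives the powers that Node $i$ uses for its own packets and for relaying;
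- $\varphi$ is the packet success rate, $\sigma^2$ the noise variance, and $\alpha$ the cost of energy.

**Remark 1.** The form (1) is used only in the example of Sec. 5. Proposition 1 holds for any $u$.

## 3 Repeated game formulation

The nodes interact at stages $t=1,2,\dots$. Before acting at stage $t$, Node $i$ observes $S_i(t)$. Afterwards it receives a monitoring signal $Y_i(t)$, in a finite set $\mathcal Y_i$, about the state and actions of that stage. A *transmission strategy* is a sequence of maps
$$
\sigma_{i,t}:\mathcal S_i^t\times\mathcal Y_i^{t-1}\to\Delta(\mathcal A_i), \tag{2}
$$
and each node draws its action from the resulting distribution using fresh private randomness. We say that a *common lottery* is available if the maps (2) may also depend on a random variable which both nodes observe and whose distribution they choose.

As in [1], the states are i.i.d. and the observation structure is memoryless. We use this only in the following form:

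> **(I)** The triple $(A_0(t),S_1(t),S_2(t))$ has distribution $\rho(a_0)\daleth(s_1,s_2|a_0)$. It is independent of the collection formed by the lottery, if any, and all the states, signals, and actions of earlier stages.

The pair of *long-term utilities* is
$$
U=\lim_{T\to\infty}\sum_{t=1}^T\theta_t\,\mathbb E\big[u(A_0(t),A_1(t),A_2(t))\big]. \tag{3}
$$
The weights $\theta_t\ge0$ may depend on $T$, and they satisfy $\sum_{t\le T}\theta_t\to1$. The two standard choices are the Cesàro mean, $\theta_t=1/T$, and discounting, $\theta_t=(1-\delta)\delta^{t-1}$ with $0<\delta<1$. The *achievable utility region* $\mathcal R$ is the set of values of (3) over all strategy pairs for which the limit exists.

## 4 Characterization of the Pareto frontier

**Definition 1.** A point $x\in\mathcal R$ is on the *Pareto frontier* if no $y\in\mathcal R$ satisfies $y_1>x_1$ and $y_2>x_2$. It is on the *strong Pareto frontier* if no $y\in\mathcal R\setminus\{x\}$ satisfies $y_1\ge x_1$ and $y_2\ge x_2$.

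**Definition 2.** The weights are *divisible* if, for every $q\in[0,1]$, there is a sequence $b_t\in\{0,1\}$ such that $\lim_{T\to\infty}\sum_{t\le T}\theta_tb_t=q$.

Let $\mathcal Q$ be the set of distributions of the form
$$
Q(a_0,a_1,a_2)=\sum_{v,s_1,s_2}\rho(a_0)P_V(v)\daleth(s_1,s_2|a_0)\prod_{i=1}^2P_{A_i|S_i,V}(a_i|s_i,v), \tag{4}
$$
where $V$ is an arbitrary discrete auxiliary variable.

**Proposition 1.** *Assume (I). Assume also that a common lottery is available or that the weights are divisible; the latter is the case for the Cesàro mean and for discounting with $\delta\ge1/2$. Then the Pareto frontier of $\mathcal R$ consists exactly of the points $(\mathbb E_{Q_\lambda}u_1,\mathbb E_{Q_\lambda}u_2)$, where $\lambda\in[0,1]$ and $Q_\lambda$ is any maximizer over $\mathcal Q$ of*
$$
W_\lambda(Q)=\lambda\,\mathbb E_Qu_1+(1-\lambda)\,\mathbb E_Qu_2 .
$$
*The strong Pareto frontier consists exactly of those obtained with $0<\lambda<1$.*

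The proof is given in Appendix A. It is built on one object. Let $\mathcal F$ be the finite set of pairs $f=(f_1,f_2)$ of *decision functions* $f_i:\mathcal S_i\to\mathcal A_i$, and put
$$
g(f)=\mathbb E\big[u(A_0,f_1(S_1),f_2(S_2))\big],\qquad 
\mathcal C=\operatorname{conv}\{g(f):f\in\mathcal F\}. \tag{5}
$$
The set $\mathcal C\subset\mathbb R^2$ is a compact convex polygon, possibly reduced to a segment or a point.

***Comment 1.*** The description of the Pareto frontier is [1, Prop. 1], which is stated there without a condition on the weights. The strategies of [1] are defined by (2), while the accompanying discussion allows a common lottery. With the lottery, Proposition 1 is the entire statement of [1]. Without it, some condition on the weights is unavoidable, and Proposition 2 below shows that divisibility is the right one.

***Comment 2.*** The proof attains each frontier point with at most two pairs of decision functions. Hence a binary $V$ suffices on the frontier, and the nodes need neither their past observations nor the monitoring signals to reach it.

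## 5 Analysis of a binary forwarding example

In (1), take $\mathcal P=\{0,1\}$, all gains and $\sigma^2$ equal to $1$, $\varphi(0)=0$, and $\varphi(1)=4\alpha>0$. In units of $\alpha$, the utilities are
$$
u_i=4p_ip'_{-i}-p_i-p_i'. \tag{6}
$$

**Proposition 2.** *Consider the game (6) with constant signals $S_i$ and $Y_i$, no common lottery, and weights which do not depend on $T$. If the description of the Pareto frontier in Proposition 1 holds for this game, then the weights are divisible. In particular, this description fails for discounting with any $\delta<1/2$.*

The proof is given in Appendix B.

***Comment 3.*** The example also explains the two notions in Definition 1. For $\lambda=1$, both $(3,-1)$ and $(3,-2)$ come from maximizers, and the second point is not on the strong frontier. The closed range $\lambda\in[0,1]$ used in [1] therefore corresponds to the first notion.

***Comment 4.*** Proposition 1 concerns feasibility only. It does not depend on the equilibrium criterion [1, Prop. 2] for the strategy called SARA, which cannot hold as stated when all deviations (2) are allowed. Indeed, take the stage game (6) with error-free Forward/Drop monitoring. The cooperative action is $(1,1)$, and the constants of that criterion are $(c_1,r_1)=(-4,2)$ and $(c_2,r_2)=(-2,4)$. Its condition $\delta\ge\max\{c_1/r_1,c_2/r_2,0\}$ thus holds for every $\delta$. Since $u_1+u_2\le4$, some node earns at most $2$ under SARA. As SARA opens with $(1,1)$, this node can earn $3(1-\delta)$ by playing $(1,0)$ once and $(0,0)$ afterwards. This is profitable when $\delta<1/3$.

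## 6 Conclusion

For finite alphabets, i.i.d. states, and memoryless observations, the past can influence the current expected utilities only by selecting a pair of decision functions. Achievable utilities therefore lie in a polygon, and the characterization of [1] reduces to reaching its Pareto edges. A common lottery or divisible weights suffice for this. Without a lottery and with $\delta<1/2$, parts of these edges may be out of reach, and we do not describe the frontier in that case.

## Appendix A: Proof of Proposition 1

Write $\ell_\lambda(x)=\lambda x_1+(1-\lambda)x_2$, and let $\mathcal M_\lambda$ be the set of maximizers of $\ell_\lambda$ on the polygon $\mathcal C$ of (5).

**Step 1: All utility pairs lie in $\mathcal C$.** Suppose that $A_i=\psi_i(S_i,Z)$ for $i=1,2$, where $Z$ is independent of $(A_0,S_1,S_2)$. Then $F=(\psi_1(\cdot,Z),\psi_2(\cdot,Z))$ is a random element of $\mathcal F$ independent of $(A_0,S_1,S_2)$, so
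$$
\mathbb E\big[u(A_0,A_1,A_2)\big]=\sum_{f\in\mathcal F}\Pr[F=f]\,g(f)\in\mathcal C. \tag{7}
$$
Let the nodes sample their actions by means of fresh independent uniform variables $\xi_1,\xi_2$. We apply (7) twice.

- At stage $t$ of any strategy pair, let $Z$ consist of $\xi_1,\xi_2$, the whole past, and the lottery, if any. By (I) and (7), the expected stage utility lies in $\mathcal C$. As $\mathcal C$ is convex and closed and the total weight tends to $1$, the limit (3) also lies in $\mathcal C$. Thus $\mathcal R\subseteq\mathcal C$.
- For $Q$ as in (4), take $Z=(V,\xi_1,\xi_2)$ to get $\mathbb E_Qu\in\mathcal C$. Every point of $\mathcal C$ arises in this way: let $V$ range over $\mathcal F$, and set $A_i=f_i(S_i)$ when $V=f$.

Since $W_\lambda(Q)=\ell_\lambda(\mathbb E_Qu)$, maximizers $Q_\lambda$ exist, and their utility pairs form exactly the set $\mathcal M_\lambda$.

**Step 2: Every point of $\mathcal M_\lambda$ is achievable.** The set $\mathcal M_\lambda$ is the convex hull of those $g(f)$ which maximize $\ell_\lambda$. These are finitely many points on a line, so every $x\in\mathcal M_\lambda$ can be written
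$$
x=q\,g(f)+(1-q)\,g(f'),\qquad f,f'\in\mathcal F,\quad q\in[0,1].
$$
Let the nodes use $f$ when $b_t=1$ and $f'$ when $b_t=0$. Here $b_t$ is either the sequence of Definition 2 or a common lottery equal to $1$ with probability $q$. In both cases (3) equals $x$. Thus $\mathcal M_\lambda\subseteq\mathcal R$.

The Cesàro weights are divisible: take $b_t=\lfloor tq\rfloor-\lfloor(t-1)q\rfloor$, whose first $T$ terms sum to $\lfloor Tq\rfloor$.

For discounting with $\delta\ge1/2$, put
$$
q_1=q,\qquad b_t=\mathbf 1\{q_t\ge 1/2\},\qquad q_{t+1}=\frac{q_t-(1-\delta)b_t}{\delta}.
$$
If $q_t\in[0,1]$, the numerator lies in $[0,\delta]$, because $1-\delta\le1/2\le\delta$. Hence all $q_t$ lie in $[0,1]$. Unrolling the recursion gives $q=\sum_{t\le T}\theta_tb_t+\delta^Tq_{T+1}$, and the last term tends to $0$.

**Step 3: The frontier is the union of the $\mathcal M_\lambda$.** A point of $\mathcal M_\lambda$ belongs to $\mathcal R$. No point of $\mathcal R\subseteq\mathcal C$ exceeds it in both coordinates, since such a point would have a larger value of $\ell_\lambda$. It is therefore on the frontier.

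Conversely, let $x$ be on the frontier. Choose $z\in\mathcal C$ to maximize $\min_i(z_i-x_i)$, and call the maximum $\tau$. Since $x\in\mathcal C$, we have $\tau\ge0$. The convex set $\mathcal C$ misses the open quadrant $\{y:y_1>x_1+\tau,\ y_2>x_2+\tau\}$, so a line separates them. The normal pointing toward the quadrant has nonnegative coordinates, and we scale it to $(\lambda,1-\lambda)$. Then
$$
\max_{\mathcal C}\ell_\lambda\le\ell_\lambda(x)+\tau\le\ell_\lambda(z). \tag{8}
$$
Hence $z\in\mathcal M_\lambda\subseteq\mathcal R$. As $x$ is on the frontier, this forces $\tau=0$, and (8) gives $x\in\mathcal M_\lambda$. This proves the description of the Pareto frontier.

**The strong frontier.** For $0<\lambda<1$, the function $\ell_\lambda$ increases strictly in each coordinate, so $\mathcal M_\lambda$ lies on the strong frontier. Conversely, a point $x$ of the strong frontier belongs to some $\mathcal M_\lambda$ by Step 3. Suppose that $x\in\mathcal M_1$. Each $g(f)$ is achievable, so either $g_1(f)<x_1$, or $g_1(f)=x_1$ and $g_2(f)\le x_2$. As $\mathcal F$ is finite, $\ell_\lambda(g(f))\le\ell_\lambda(x)$ for all $f$ when $\lambda<1$ is close enough to $1$. Thus $x\in\mathcal M_\lambda$ for such $\lambda$. The case $x\in\mathcal M_0$ is symmetric. ∎

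## Appendix B: Proof of Proposition 2

By (6),
$$
3u_1+u_2=(12p_1p_2'-3p_1-p_2')+(4p_2p_1'-3p_1'-p_2)\le 8+0.
$$
Equality holds exactly when $p_1=p_2'=1$ and $p_1'=p_2$. If $b$ is the common value of $p_1'$ and $p_2$, the utility pair is then $(3-b,3b-1)$. So, for every $q\in[0,1]$, the point $(3-q,3q-1)$ comes from a maximizer of $W_{3/4}$.

Suppose that this point is achieved. Then $3U_1+U_2=8$, so the equality conditions hold almost surely at each stage with $\theta_t>0$. The variables $p_1'(t)$ and $p_2(t)$ are independent, because the signals are constant and there is no lottery. Being independent and almost surely equal, they are almost surely equal to a constant $b_t\in\{0,1\}$. Set $b_t=0$ when $\theta_t=0$. Then $U_1=3-\sum_t\theta_tb_t$, that is, $\sum_t\theta_tb_t=q$. As $q$ was arbitrary, the weights are divisible.

For discounting with $\delta<1/2$, the sum $\sum_t\theta_tb_t$ is at least $1-\delta>1/2$ if $b_1=1$, and at most $\delta<1/2$ if $b_1=0$. It never equals $1/2$, so these weights are not divisible. ∎
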